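# Multivariate wavelet denoising with adaptation in every direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal with $p$ channels is observed at $n\ge 4p+4$ dyadically many times, in Gaussian noise that is white in time and has an unknown covariance across channels. We construct one estimator for which every linear combination of the channels satisfies a univariate oracle inequality. Up to constants, the extra cost is $p$ times the noise variance of the combination, plus the energy of its own finest details. The order $p$ is optimal. We deduce a sharp threshold for Besov balls $B^\alpha_{r,q}$ with $1/r<\alpha\le\bar\alpha$. One estimator can attain the univariate minimax rate for all combinations, each with its own unknown regularity, if and only if $p=O(n^{1/(2\bar\alpha+1)})$. It can attain the exact asymptotic minimax risk if and only if $p=o(n^{1/(2\bar\alpha+1)})$. The construction is not computationally efficient.

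*Keywords:* Multivariate denoising; Wavelets; Oracle inequality; Adaptive estimation; Matrix quadratic loss

## 1. Introduction

Wavelet shrinkage exploits the regularity of a signal along time, and principal component analysis (PCA) exploits the linear relations between several signals. Aminghafari et al. (2006) combined the two in the model

$$X=F+\varepsilon, \tag{1}$$

where $F$ is a deterministic $n\times p$ matrix and the rows of $\varepsilon$ are independent $N(0,\Sigma)$, with $\Sigma$ positive definite and unknown. They threshold in a basis that diagonalizes an estimate of $\Sigma$, and then apply PCA. Their Remark 2 notes a defect: the change of basis mixes the channels, so the rate is that of the roughest one, and the estimator is not adaptive in a multidimensional sense. The choice of the decomposition level and of the number of components is left to heuristic rules.

Regularity belongs to directions $v\in\mathbb R^p$ rather than to channels. The difference of two rough channels may be smooth, and the relations sought by PCA are the directions with $Fv=0$. A user interested in one direction can denoise $Xv$, whose noise variance is $\sigma_v^2=v^T\Sigma v$. But the result is not linear in $v$, so these estimates do not come from any single denoised signal. We ask whether there is one matrix $\hat F$ such that $\hat Fv$ is as accurate as the best univariate denoising of $Xv$, for every $v$. We show that there is, and we determine how many channels this allows.

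The closest result is due to Matsuda (2022), following Matsuda and Strawderman (2022). He proves that the estimator of Efron and Morris (1972) competes in every direction with the linear rules $XC$, up to a remainder $2(p+1)$. A blockwise version is exactly adaptive on multivariate Sobolev ellipsoids, for fixed $p$ and known covariance. That oracle is linear on each block, and the remainder is paid once per block. Here the oracle may select any model, the remainder is paid once, $p$ may grow and $\Sigma$ is unknown. Other multichannel methods (for example Chaux et al., 2008; Yang et al., 2016) target a global error and do not give a bound for each direction.

For one channel, the results we extend are the oracle inequalities of Donoho and Johnstone (1994) and Birgé and Massart (2001), and the exact adaptation over Besov balls of Zhang (2005). The proof borrows three devices:

- Artificial noise is used to split the data (Nemirovski, 2000), here along a Brownian path as in stochastic localization (Eldan, 2013).
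- Exponential weights are steered so that their sum does not grow. This is defensive forecasting (Vovk et al., 2005), which Chernov and Vovk (2009) used to handle several losses at once.
- A noisy vector is described by a rejection sampling index (Harsha et al., 2010).

The new ingredient is to select a subspace of time courses, rather than an estimate, and to do so repeatedly. This removes the factor $\log n$ that a fine discretization of the directions would cost.

Let us fix the notation. Throughout, $n=2m=2^{J+1}\ge4p+4$, and $W$ is an orthogonal discrete wavelet transform with coefficients ordered from coarse to fine. We write

$$WX=\begin{pmatrix}Y\\ D\end{pmatrix},\qquad WF=\begin{pmatrix}\Theta\\ \Delta\end{pmatrix},$$

where the $m\times p$ blocks $D$ and $\Delta$ are the finest details. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mathrm{col}(M)$ is the span of the columns of $M$. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ a constant depending only on $\alpha$.

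The paper has two main sections. Section 2 gives the procedure, its oracle inequality (Theorem 1) and the optimality of the remainder. Section 3 treats Besov balls (Theorem 2), finds the critical number of channels (Theorem 3), and applies the results to channels of different regularities.

## 2. Denoising in every direction

### 2.1. Procedure

The input is a countable family of subspaces $S_1,S_2,\dots$ of $\mathbb R^m$, called models. They have dimensions $d_k$ and deterministic weights $\ell_k\ge0$ with $\sum_ke^{-\ell_k}\le1$. Fix $\delta\in(0,1/4]$ and put $t_0=1-2\delta$ and $t_1=1-\delta$. An integer $R\ge2$ serves as a truncation parameter, and will be removed later.

- *Step 1:* Compute $Y$, $D$ and $\hat\Sigma=D^TD/m$.
- *Step 2:* Draw an $m\times p$ matrix $\beta_t$ of independent standard Brownian bridges on $[0,1]$, and put $U_t=tY\hat\Sigma^{-1/2}+\beta_t$. Let $K=\lceil\log_2R\rceil$ and $M_{K+1}=0$.
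- *Step 3:* Starting at time $t_0$, for $i=K,K-1,\dots,1$, take the next two time intervals of length $h_i=\delta2^{-i-1}$. On the first, select a subspace $\mathcal V$ of dimension at most $p$ as described below. Let $M_i$ be the projection on $\mathrm{col}(M_{i+1})+\mathcal V$ of the increment of $U$ over the second interval, divided by $h_i$.
- *Step 4:* Let $\hat F_R$ be the inverse wavelet transform of $M_1\hat\Sigma^{1/2}$, completed by zero finest details.

Step 3 ends before time $t_1$. To select $\mathcal V$, let $P$ be the projector on $\mathrm{col}(M_{i+1})^\perp$. For each $k\le R$, choose measurably an orthonormal basis of $PS_k$. The *candidates* are the vectors $y\in PS_k$ with integer coordinates $z$ in this basis and $\|z\|\le R+\sqrt m$, counted separately for each $k$. Their weights are

$$\pi_y=e^{-\ell_k}\prod_l e^{-1}(1+|z_l|)^{-2}.$$

They sum to at most one, because $\sum_{z\in\mathbb Z}(1+|z|)^{-2}<e$.

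Take a maximal $1$-separated subset of the unit sphere of $\mathbb R^p$, and multiply it by $1/4$ to obtain a set $\mathcal U$. Then $|\mathcal U|\le3^p$, and the convex hull of $\mathcal U$ contains the ball of radius $1/8$. Each pair $(y,u)$ of a candidate and a point of $\mathcal U$ has a score. It starts at $\log(\pi_y/|\mathcal U|)$ and evolves by

$$d\lambda_{y,u}=\langle Qy,\,dU_t\,u\rangle-\tfrac1{32}\|Qy\|^2dt, \tag{2}$$

where

$$Z=\sum_{y,u}e^{\lambda_{y,u}},\qquad G=\frac1Z\sum_{y,u}e^{\lambda_{y,u}}\,yu^T,\qquad Q=(\mathrm{Id}+pR^2GG^T)^{-1}.$$

Finally, $\mathcal V=\mathrm{col}(G)$ at a time $t^*$ drawn uniformly in the interval.

The coefficients of (2) are bounded and Lipschitz in the scores. Given $D$, the law of $U$ on $[0,t_1]$ is equivalent to Wiener measure. So (2) has a unique solution, which is a functional of the path not depending on $(F,\Sigma)$.

### 2.2. Noise covariance estimation

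The estimate $\hat\Sigma$ is not robust, and rough channels can spoil it badly. The following lemma shows that, in direction $v$, only the finest details of $Fv$ matter.

Put $\Theta_*=\Theta\hat\Sigma^{-1/2}$. Let $\mathcal F_t$ be generated by $D$, by $(U_s)_{s\le t}$ and by the independent auxiliary variables drawn so far.

**Lemma 1.** *Given $D$, we have $dU_t=(\Theta_*+\Xi_t)\,dt+dB_t$ on $[0,1)$, where $B$ is a standard matrix Brownian motion and $\Xi$ is a continuous martingale. For $w=\hat\Sigma^{1/2}v$,*

$$\mathbb E\|w\|^2=\sigma_v^2+\frac{\|\Delta v\|^2}m,\qquad \mathbb E\|\Xi_{t_1}w\|^2\le\frac{2(p+1)\sigma_v^2+\|\Delta v\|^2}{\delta}. \tag{3}$$

**Proof.** Condition on $D$, which is independent of $Y$. Put $\Gamma=\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$ and $A_t=(1-t)\mathrm{Id}+t\Gamma$. The rows of $U_t-t\Theta_*$ are independent centered Gaussian processes, with covariance $sA_t$ between times $s\le t$. The rows of $H_t=(U_t-t\Theta_*)A_t^{-1}$ therefore have covariance $sA_s^{-1}$, so $H$ has independent increments.

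The derivative of $tA_t^{-1}$ is $A_t^{-2}$. Hence $B_t=\int_0^tdH_s\,A_s$ is a standard Brownian motion. Differentiating $U_t=t\Theta_*+H_tA_t$ gives the representation, with $\Xi_t=H_t(\Gamma-\mathrm{Id})$. Since $A_{t_1}\succeq\delta\,\mathrm{Id}$,

$$\mathbb E\big[\|\Xi_{t_1}w\|^2\mid D\big]\le\frac m\delta\|(\Gamma-\mathrm{Id})w\|^2=\frac m\delta\,v^T\big(\Sigma\hat\Sigma^{-1}\Sigma-2\Sigma+\hat\Sigma\big)v. \tag{4}$$

We have $\mathbb E\hat\Sigma=\Sigma+\Delta^T\Delta/m$, which gives the first part of (3). We also have

$$\mathbb E\hat\Sigma^{-1}\preceq\frac m{m-p-1}\Sigma^{-1}.$$

Indeed, after whitening and rotating, it suffices to bound $\mathbb E[(D^TD)^{-1}]_{11}$ when $\Sigma=\mathrm{Id}$. The reciprocal of this entry is the squared distance from the first column of $D$ to the span of the others. Given those columns, it is a noncentral $\chi^2_{m-p+1}$ variable. It is stochastically larger than the central one, whose reciprocal has mean $1/(m-p-1)$.

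Insert both expectations in (4), and use $m/(m-p-1)\le2$. □

### 2.3. Theoretical results

#### 2.3.1. Risk computation

In Section 3 the models will be random. We therefore allow them to depend on $\hat\Sigma$, on $U_{t_0}$ and on auxiliary variables.

**Proposition 1.** *There is an estimator $\hat F$ with the following property. For all $F$, $\Sigma$, $v$ and every $\mathcal F_{t_0}$-measurable index $k$, which may depend on $(F,\Sigma,v)$,*

$$\mathbb E\|(\hat F-F)v\|^2\le(1+\delta)\,\mathbb E\,\mathrm{dist}(\Theta v,S_k)^2+\frac C{\delta^2}\Big\{\mathbb E\big[(p+d_k+\ell_k)\,v^T\hat\Sigma v\big]+\|\Delta v\|^2\Big\}. \tag{5}$$

**Proof.** Let $\mathbb E'$ denote expectation given $\mathcal F_{t_0}$. Put $w=\hat\Sigma^{1/2}v$, so that $\Theta_*w=\Theta v$, and define

$$b=\mathrm{dist}(\Theta v,S_k),\quad \kappa=p+d_k,\quad \xi^2=\mathbb E'\|\Xi_{t_1}w\|^2,\quad a_i=\mathbb E'\|(M_i-\Theta_*)w\|^2.$$

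In parts (a) to (c) we work on the $\mathcal F_{t_0}$-measurable event

$$\Omega_R=\{k\le R,\ \|\Theta_*\|\le R,\ \mathbb E'\|\Xi_{t_1}\|\le R\},$$

and we assume $\|w\|=1$ by homogeneity. As $\Xi$ is a martingale, $\mathbb E'\|\Xi_t\|\le R$ and $\mathbb E'\|\Xi_tw\|^2\le\xi^2$ for $t\in[t_0,t_1]$.

*(a) The scores.* Consider one selection interval, of length $h$. Since $\|u\|^2/2=1/32$, Itô's formula gives $de^{\lambda_{y,u}}=e^{\lambda_{y,u}}\langle Qyu^T,dU_t\rangle$. Summing over $(y,u)$,

$$d\log Z=\langle QG,dU_t\rangle-\tfrac12\|QG\|^2dt.$$

A singular value $s$ of $G$ gives the singular value $s/(1+pR^2s^2)\le1/(2R\sqrt p)$ of $QG$. Thus $\|QG\|\le1/(2R)$. Initially $\log Z\le0$, so at the end of the interval $\mathbb E'\log Z\le h\le1$.

Let $y$ be a candidate that is determined at the start of the interval. Since $\lambda_{y,u}\le\log Z$, for every $u\in\mathcal U$ we get

$$\mathbb E'\int\Big[\langle Qy,(\Theta_*+\Xi_t)u\rangle-\tfrac1{32}\|Qy\|^2\Big]dt\le\mathbb E'\log(1/\pi_y)+p\log3+1.$$

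The left side is affine in $u$. The inequality therefore holds on the convex hull of $\mathcal U$, and in particular at $u=w/8$. Multiply it by $16/h$, and use $-2\langle Qy,\Xi_tw\rangle-\frac12\|Qy\|^2\le2\|\Xi_tw\|^2$. At the random time $t^*$ this gives

$$\mathbb E'\big[2\langle Qy,\Theta v\rangle-\|Qy\|^2\big]\le\frac{16}h\big\{\mathbb E'\log(1/\pi_y)+p\log3+1\big\}+2\xi^2. \tag{6}$$

*(b) One pass of Step 3.* Let $x=P\Theta v$, and let $\bar y$ be its projection on $PS_k$. Then $\|x-\bar y\|\le b$. Also $\|\bar y\|\le\|x\|\le R$ and, because $PM_{i+1}=0$, we have $\|x\|\le\|(M_{i+1}-\Theta_*)w\|$.

Round the coordinates of $\bar y$ to obtain a candidate $y$. By Pythagoras' theorem,

$$\|x-y\|^2\le b^2+d_k/4.$$

Let $d=\dim PS_k\le d_k$. If $d\geq1$, use $(1+|z_l|)^2\le2+2z_l^2$, concavity and $\|z\|^2\le2\|\bar y\|^2+d/2$ to get

$$\log(1/\pi_y)\le\ell_k+d+d\log\Big(3+\frac{4\|\bar y\|^2}d\Big)\le\ell_k+3d_k+\kappa\log\Big(1+\frac{\|\bar y\|^2}\kappa\Big).$$

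The last step holds because $d\log(1+a/d)$ increases with $d$. The final bound is trivial if $d=0$.

All candidates lie in the range of $P$, and hence so do $\mathcal V$ and $Qy$. Moreover $0\preceq Q\preceq\mathrm{Id}$, and $Q$ is the identity on $\mathcal V^\perp$. Therefore

$$\begin{aligned}\mathrm{dist}\big(\Theta v,\mathrm{col}(M_{i+1})+\mathcal V\big)^2&=\mathrm{dist}(x,\mathcal V)^2\le x^TQx\\&=(x-y)^TQ(x-y)+2\langle Qy,x\rangle-y^TQy\\&\le\|x-y\|^2+2\langle Qy,\Theta v\rangle-\|Qy\|^2.\end{aligned}$$

The subspace $\mathrm{col}(M_{i+1})+\mathcal V$ has dimension at most $2p$, and is known before the second interval starts. By Lemma 1, the error of $M_iw$ inside this subspace has conditional mean square at most $2\xi^2+4p/h_i$. Adding these bounds, and using (6) and Jensen's inequality, we obtain

$$a_i\le b^2+4\xi^2+\frac{100\cdot2^i}\delta\Big\{\ell_k+\kappa+\kappa\log\Big(1+\frac{a_{i+1}}\kappa\Big)\Big\}. \tag{7}$$

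*(c) Iteration.* Put $\Psi=b^2+4\xi^2+\ell_k+\kappa\ge1$ and $c_\delta=(300/\delta)^2$. We claim that $a_i\le c_\delta4^i\Psi$.

This holds for $i=K+1$, since $a_{K+1}\le R^2\le4^K$. If it holds for $i+1$, then (7) and $\log(1+x)\le\sqrt x$ give

$$a_i\le\frac{100\cdot2^i}\delta\big(1+2^{i+1}\sqrt{c_\delta}\big)\Psi\le c_\delta4^i\Psi.$$

Now apply (7) with $i=1$ and $a_2\le16c_\delta\Psi$. We use the elementary inequality

$$\log(1+xy)\le\log(1+x)+y,\qquad x,y\ge0, \tag{8}$$

with $x=3200c_\delta/\delta^2$ and $y=\delta^2\Psi/(200\kappa)$. After restoring the scale of $w$, the result is

$$a_1\le(1+\delta)b^2+5\xi^2+C\delta^{-2}(p+d_k+\ell_k)\|w\|^2\quad\text{on }\Omega_R. \tag{9}$$

*(d) Removing $R$.* Whether or not $\Omega_R$ occurs, the last projection gives

$$a_1\le\|\Theta v\|^2+2\xi^2+4p\|w\|^2/h_1.$$

This bound is integrable and does not depend on $R$, and $\mathbb P(\Omega_R)\to1$. Also

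$$\|(\hat F_R-F)v\|^2=\|(M_1-\Theta_*)w\|^2+\|\Delta v\|^2.$$

By (9) and (3), $\limsup_R\mathbb E\|(\hat F_R-F)v\|^2$ is at most the right side of (5).

Average $\hat F_R$ over the auxiliary randomness, which does not increase any of these risks. The averages are bounded in $L^2$ under $(F,\Sigma)=(0,\mathrm{Id})$. By weak compactness and Mazur's lemma, some convex combinations of their tails converge almost everywhere to an estimator $\hat F$. All the laws of $X$ are equivalent. Convexity and Fatou's lemma then give (5), for all $(F,\Sigma,v)$ and all $k$. □

#### 2.3.2. Oracle inequality

**Theorem 1.** *Let $n\ge4p+4$ and $\delta\in(0,1/4]$. For every deterministic countable family of weighted models, there is an estimator $\hat F$ such that, for all $F$, $\Sigma$, $v$ and $k$,*

$$\mathbb E\|(\hat F-F)v\|^2\le(1+\delta)\,\mathrm{dist}(\Theta v,S_k)^2+\frac C{\delta^2}\Big\{(p+d_k+\ell_k)\sigma_v^2+\|\Delta v\|^2\Big\}. \tag{10}$$

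*In particular, there is one estimator such that, for all $F$, $\Sigma$ and $v$,*

$$\mathbb E\|(\hat F-F)v\|^2\le C\Big\{p\,\sigma_v^2+\log n\sum_{i\le m}\min\big((\Theta v)_i^2,\sigma_v^2\big)+\|\Delta v\|^2\Big\}. \tag{11}$$

**Proof.** Increase every weight by $\log2$, and add the model $\mathbb R^m$ with weight $\log2$. Apply (5) and (3) to $S_k$ if $\ell_k\le m$, and to $\mathbb R^m$ otherwise. In both cases the factor multiplying $v^T\hat\Sigma v$ is at most $3m$, and (10) follows.

For (11), take all the coordinate subspaces, with weights $\ell_k=1+d_k\log m$. Apply (10) to the coordinates where $|(\Theta v)_i|>\sigma_v$. □

**Remark 1.** Summing (11) over the columns of an orthogonal matrix shows that $\hat F$ competes with ideal thresholding after every orthogonal change of basis. The additional cost is $C(p\operatorname{tr}\Sigma+\|\Delta\|^2)$. Moreover, every relation $Fv=0$ is reproduced with mean square error at most $Cp\sigma_v^2$. No basis, decomposition level or number of components has to be chosen.

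**Remark 2.** If $\Sigma$ is known, it can replace $\hat\Sigma$, and the procedure can be run on all $n$ coefficients. Then $\Xi=0$, and the term $\|\Delta v\|^2$ disappears.

#### 2.3.3. Optimality of the remainder

Let $\Sigma=\mathrm{Id}$, $p_0\le p-1$ and $s>0$. Let $g_1,\dots,g_{p_0}$ be orthonormal vectors in a subspace $\mathcal H$ of $\mathbb R^n$, and let $f\perp\mathcal H$. For $\zeta\in\{\pm1\}^{p_0}$, define

$$F_\zeta=\Big(sg_1,\dots,sg_{p_0},\ f-\sum_i\zeta_ig_i,\ 0,\dots,0\Big),\qquad v_\zeta=(\zeta_1/s,\dots,\zeta_{p_0}/s,1,0,\dots,0)^T.$$

Then $F_\zeta v_\zeta=f$ and $\|v_\zeta\|^2=1+p_0/s^2$.

**Proposition 2.** *Suppose that, under every $F_\zeta$, an estimator $\hat F$ has risk at most $s^2/16$ in each of the first $p_0$ channels. Let $\Pi$ be the projector on $\mathcal H$. Then the average over $\zeta$ of $\mathbb E_{F_\zeta}\|\Pi\hat Fv_\zeta\|^2$ is at least $p_0/120$.*

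**Proof.** Take $\zeta$ uniform, and put $b_i=\Pi\hat Fe_i$ and $z_i=\langle g_i,Xe_{p_0+1}\rangle$. Given $X$, the $\zeta_i$ are independent, with variances $\cosh^{-2}z_i$. Since $\Pi\hat Fv_\zeta=b_{p_0+1}+\sum_i\zeta_ib_i/s$,

$$\mathbb E\|\Pi\hat Fv_\zeta\|^2\ge s^{-2}\sum_{i\le p_0}\mathbb E\big[\|b_i\|^2\cosh^{-2}z_i\big].$$

Markov's inequality gives $\mathbb P(\|b_i\|\ge s/2)\ge3/4$. Also $\mathbb P(|z_i|\le2)\ge3/4$. Each $i$ therefore contributes at least $1/(8\cosh^22)>1/120$. □

**Remark 3.** Consider just the two models $\{0\}$ and $\mathbb R^m$. Take $f=0$, $p_0=p-1$, vectors $g_i$ without finest details, and $s$ large. The bound (10) for $\mathbb R^m$ gives the hypothesis of Proposition 2. Hence the risk is at least $(p-1)/240$ in some unit direction with $Fv=0$. The term $p$ in (10) cannot be replaced by one of smaller order, even when $\Sigma$ is known.

## 3. Adaptation in the multidimensional sense

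### 3.1. Exact minimaxity

Let level $0$ consist of the first two wavelet coefficients, and level $j\in\{1,\dots,J\}$ of those with index $2^j<i\le2^{j+1}$. For $1\le r,q\le\infty$, the Besov ball $\mathcal B=\mathcal B^\alpha_{r,q}(L)$ is the set of $f\in\mathbb R^n$ such that

$$\|f\|_{\alpha,r,q}:=\Big\|\big(2^{j(\alpha+1/2-1/r)}\|(Wf)_{\text{level }j}\|_r\big)_{0\le j\le J}\Big\|_q\le L\sqrt n.$$

This is the usual discrete form of a Besov ball (Donoho, 1995). We identify a ball with its image under $W$. It is stable under setting coefficients to zero.

For $z\sim N(0,\mathrm{Id})$, define the univariate minimax risk and the effective dimension by

$$\mathcal R(\mathcal B,\sigma)=\inf_T\sup_{f\in\mathcal B}\mathbb E\|T(f+\sigma z)-f\|^2,\qquad N=(L^2n/\sigma^2)^{1/(2\alpha+1)}.$$

We use three standard facts.

1. If $2\le N\le n$, then $\mathcal R(\mathcal B,\sigma)\ge c\sigma^2N$. Indeed, $\mathcal B$ contains the cube $[-\sigma,\sigma]^{2^j}$ on a level with $N/2\le2^j\le N$.
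2. For fixed $(\alpha,r,q,L,\sigma)$ with $\alpha>1/r$, we have $\mathcal R(\mathcal B,\sigma)=O(N)$ as $n\to\infty$ (Donoho and Johnstone, 1998).
3. For $a\ge1$, we have $\mathcal R(a\mathcal B,\sigma)\le\mathcal R(a\mathcal B,a\sigma)=a^2\mathcal R(\mathcal B,\sigma)$.

**Theorem 2.** *Let $n\ge4p+4$ and $\delta\in(0,1/4]$. There is an estimator $\hat F$, depending only on $\delta$, with the following property. Take any $F$, $\Sigma$, $v\ne0$, and any ball $\mathcal B$ with $1/r<\alpha\le n$ and $2\le N\le n$, where $N$ is computed with $\sigma=\sigma_v$. If $Fv\in\mathcal B$, then*

$$\mathbb E\|(\hat F-F)v\|^2\le(1+C_\alpha\delta)\,\mathcal R(\mathcal B,\sigma_v)+\frac{C_\alpha}{\delta^3}\Big\{(p+\log n)\sigma_v^2+\|\Delta v\|^2\Big\}. \tag{12}$$

*It suffices that $Fv$ belong to $\mathcal B$ once its first $\lfloor\delta^3N\rfloor$ coefficients are set to zero.*

**Proof.** Scale $v$ so that $\sigma_v=1$. The ball then has radius $N^{\alpha+1/2}$. Put $\theta=\Theta v$. We build a family of models one of which contains, up to a scalar, the output of a univariate minimax estimator.

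*(a) The models.* Changing each of $\alpha$, $1/r$, $1/q$ by at most $h$ changes the Besov norm by a factor at most $n^{4h}$. The logarithm of the radius lies in $[0,2n\log n]$. A grid on these four parameters thus gives a set $\mathcal G$ of at most $(n/\delta)^C$ balls, such that every admissible $\mathcal B$ satisfies $\mathcal B\subset\mathcal B'\subset(1+\delta)\mathcal B$ for some $\mathcal B'\in\mathcal G$.

For $\mathcal B'\in\mathcal G$ and $I\subset\{1,\dots,m\}$, fix an estimator $T_{\mathcal B',I}:\mathbb R^I\to\mathbb R^I$ whose risk in unit noise is at most $\mathcal R(\mathcal B',1)+1$ on the vectors of $\mathcal B'$ supported in $I$. To obtain one, fill the other coordinates with fresh noise, apply a nearly minimax estimator, and average.

Put $\tilde Y=U_{t_0}\hat\Sigma^{1/2}/t_0$. Let $\Pi_I$ be the projector in $\mathbb R^I$ on the span of the columns of $\tilde Y$ restricted to $I$. Its rank is at most $p$. For each $I$ and each integer $a\ge1$, draw independent vectors

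$$x^{I,a}_1,x^{I,a}_2,\ldots\ \sim\ N\big(0,\ \delta\,\mathrm{Id}+(a/p)\Pi_I\big).$$

A model is indexed by integers $i_0,i_1\in\{1,\dots,m\}$, a set $\mathcal K\subset\{1,\dots,m\}$, a ball $\mathcal B'\in\mathcal G$ and integers $a,l\ge1$. With $I=\{1,\dots,i_1\}\setminus\mathcal K$, it is spanned by the coordinate vectors in $\mathcal K$ and by $T_{\mathcal B',I}(x_l^{I,a})$. Its weight is given by

$$e^{-\ell}=\frac{\mu(\mathcal K)}{m^2|\mathcal G|\,a(a+1)\,l(l+1)},\qquad \mu(\mathcal K)=\frac{\prod_{i\in\mathcal K}\rho_i}{\prod_{i\le m}(1+\rho_i)},\qquad\rho_i=\min\{1,(i_0/i)^2\}.$$

The numbers $e^{-\ell}$ sum to one. Since $\sum_i\rho_i\le2i_0$,

$$\log\frac1{\mu(\mathcal K)}\le2i_0+2\sum_{i\in\mathcal K,\,i>i_0}\log(i/i_0). \tag{13}$$

Let $\hat F$ be the estimator of Proposition 1 for this family. It remains to exhibit a good index.

*(b) Choice of $i_0$, $i_1$ and $\mathcal K$.* Put $r'=\min(r,2)$ and $\nu=r'(\alpha+1/2)-1$, so that $\min(1/2,2\alpha)\le\nu\le2\alpha$. Let $i_0=2^{j_0}$ be the smallest power of two that is at least $\max(2,\delta^3N)$. On every level $j\ge j_0$, Hölder's inequality gives

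$$\sum_{i\in\text{level }j}|\theta_i|^{r'}\le N(N2^{-j})^\nu. \tag{14}$$

Put $\gamma=\delta^{-3-3\nu}$, and let $\mathcal K$ consist of the indices $i\le i_0$ and those with $|\theta_i|>\gamma$. By (14), level $j\ge j_0$ contains at most $\delta^3N2^{-\nu(j-j_0)}$ elements of $\mathcal K$. With (13), this gives

$$|\mathcal K|+\log(1/\mu(\mathcal K))\le C_\alpha(\delta^3N+1). \tag{15}$$

Let $i_1$ be the smallest power of two that is at least $N(\gamma/\delta)^{1/\nu}$, or $m$ if that is smaller. Outside $\mathcal K$ we have $\theta_i^2\le\gamma|\theta_i|^{r'}$. Using (14) again,

$$\sum_{i>i_1,\,i\notin\mathcal K}\theta_i^2\le C_\alpha\delta N,\qquad 1+\|\theta_I\|^2+|I|\le3\gamma^2i_1\le\delta^{-C_\alpha}N. \tag{16}$$

Choose $\mathcal B'$ as in (a). Then $\theta_I\in\mathcal B'$.

*(c) Choice of $a$ and $l$.* Given $D$, the vector $\tilde Yv$ is normal with mean $\theta$ and covariance $(1-\delta)s^2\mathrm{Id}$, where

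$$s^2=\frac1{1-\delta}\Big(1+\frac{2\delta}{1-2\delta}\,v^T\hat\Sigma v\Big)\ge1.$$

Put $x=(\tilde Yv)_I/s$, which lies in the range of $\Pi_I$, and $a=\lfloor\|x\|^2\rfloor+1$. Maximizing a quadratic exponent shows that the density of $N(x,\delta\,\mathrm{Id})$ with respect to the law of $x_1^{I,a}$ is at most

$$\Big(1+\frac a{p\delta}\Big)^{p/2}\exp\Big(\frac{p\|x\|^2}{2a}\Big)\le\Big\{e\Big(1+\frac a{p\delta}\Big)\Big\}^{p/2}=:\Lambda.$$

Run rejection sampling with the bound $\Lambda$ on the sequence $(x^{I,a}_l)_l$, using further uniform variables included in $\mathcal F_0$. Let $l$ be the first accepted index. Given $(D,\tilde Y)$, it has mean $\Lambda$, and $x_l^{I,a}\sim N(x,\delta\,\mathrm{Id})$. Hence, given $D$,

$$x_l^{I,a}\sim N(\theta_I/s,\mathrm{Id}),\qquad\theta_I/s\in\mathcal B'.$$

*(d) The risk.* Let $k$ be the index just defined. Its model contains $sT_{\mathcal B',I}(x_l^{I,a})$, so by (16)

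$$\mathbb E\big[\mathrm{dist}(\theta,S_k)^2\mid D\big]\le s^2\{\mathcal R(\mathcal B',1)+1\}+C_\alpha\delta N.$$

We have $\mathbb Es^2\le1+7\delta+2\|\Delta v\|^2/m$ and $\mathcal R(\mathcal B',1)\le\min\{n,(1+\delta)^2\mathcal R(\mathcal B,1)\}$. As $N\le C\mathcal R(\mathcal B,1)$, it follows that

$$\mathbb E\,\mathrm{dist}(\theta,S_k)^2\le(1+C_\alpha\delta)\mathcal R(\mathcal B,1)+C(1+\|\Delta v\|^2). \tag{17}$$

Next, (16) gives $\mathbb E[a\mid D]\le\delta^{-C_\alpha}N$. By Jensen's inequality and (8),

$$\mathbb E\big[\log(l(l+1))\mid D\big]\le2+p+p\log\Big(1+\frac{\delta^{-C_\alpha-1}N}p\Big)\le\delta^3N+C_\alpha p\log(1/\delta).$$

The factors $m^2$, $|\mathcal G|$ and $a(a+1)$ contribute at most $C_\alpha\log(n/\delta)$ to $\mathbb E[\ell_k\mid D]$. Together with (15),

$$\mathbb E[p+d_k+\ell_k\mid D]\le C_\alpha\{\delta^3N+\delta^{-1}(p+\log n)\}. \tag{18}$$

Insert (17) and (18) in (5). Since $\mathbb E\,v^T\hat\Sigma v=1+\|\Delta v\|^2/m$, and $N$, $p$, $\log n$ are at most $2m$, we obtain (12). The Besov constraint was used only for the indices $i>i_0$, which proves the last assertion. □

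### 3.2. The critical number of channels

Let $p=p_n$ be any sequence. For an estimator $\hat F$, define its worst directional risk over a ball by

$$\mathcal D(\hat F,\mathcal B)=\sup\big\{\mathbb E\|(\hat F-F)v\|^2:\ (F,\Sigma,v)\text{ with }\sigma_v=1,\ Fv\in\mathcal B\big\}.$$

Nothing is assumed about $F$ in the other directions.

Fix $\bar\alpha>0$. A sequence of estimators is *rate adaptive* if $\mathcal D(\hat F,\mathcal B)=O(\mathcal R(\mathcal B,1))$ for every fixed $(\alpha,r,q,L)$ with $1/r<\alpha\le\bar\alpha$. It is *exactly adaptive* if $\mathcal D(\hat F,\mathcal B)\le(1+o(1))\mathcal R(\mathcal B,1)$ for all these balls.

**Theorem 3.** *Let $\bar N=n^{1/(2\bar\alpha+1)}$.*

*(i) A rate adaptive sequence exists if and only if $p=O(\bar N)$.*

*(ii) An exactly adaptive sequence exists if and only if $p=o(\bar N)$.*

*Both conditions remain necessary when $\Sigma=\mathrm{Id}$ is known.*

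**Proof.** *Sufficiency.* Under either condition, $n\ge4p+4$ for large $n$. If $Fv\in\mathcal B$, then

$$\|\Delta v\|^2\le L^2n\,2^{-2J(\alpha+1/2-1/r')}=O\big(n^{\max(0,1-2\alpha)}\big),$$

where $r'=\min(r,2)$ and we used $\alpha>1/r$. This exponent is strictly smaller than $1/(2\alpha+1)$. Now apply Theorem 2, with $\delta=1/4$ for (i), and with $\delta=\max\{(p/\bar N)^{1/4},1/\log n\}$ for (ii).

*Necessity.* Let $\Sigma=\mathrm{Id}$ and let $\hat F$ be rate adaptive. Put $\mathcal B_1=\mathcal B^{\bar\alpha}_{\infty,\infty}(1)$ and $\mathcal B_2=\mathcal B^{\bar\alpha/2}_{\infty,\infty}(1)$. Choose the level $j$ with $\bar N\log n\le2^j<2\bar N\log n$, and let $\mathcal H$ be the span of its wavelets. Put

$$p_0=\min(p-1,2^j),\qquad s^2=n2^{-j\bar\alpha}.$$

Using a Hadamard matrix, choose orthonormal $g_1,\dots,g_{p_0}\in\mathcal H$ whose coefficients on level $j$ are $\pm2^{-j/2}$. Then $sg_i\in\mathcal B_2$.

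Up to a power of $\log n$, $s^2$ equals $n^{(\bar\alpha+1)/(2\bar\alpha+1)}$. It is therefore of larger order than both $2^j$ and $\mathcal R(\mathcal B_2,1)=O(n^{1/(\bar\alpha+1)})$. By rate adaptivity on $\mathcal B_2$, the hypothesis of Proposition 2 holds for large $n$, uniformly in $f$. Also $\|v_\zeta\|^2\to1$.

Let $f$ range over $\mathcal B_1\cap\mathcal H^\perp$, and take $\zeta$ uniform. Only the $\mathcal H^\perp$ component of column $p_0+1$ of $X$ has a law depending on $f$, and it is independent of $\zeta$ and of the rest of the data. So $(\mathrm{Id}-\Pi)\hat Fv_\zeta$ is a randomized univariate estimator of $f$.

Vectors of $\mathcal B_1$ have energy at most $n2^{-2j\bar\alpha}=o(\bar N)$ in $\mathcal H$. The minimax risk over $\mathcal B_1\cap\mathcal H^\perp$ is thus at least $\mathcal R(\mathcal B_1,1)-o(\bar N)$. For every $f$, Proposition 2 adds $p_0/120$ inside $\mathcal H$. Normalizing $v_\zeta$, we obtain

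$$\mathcal D(\hat F,\mathcal B_1)\ge(1-o(1))\Big\{\mathcal R(\mathcal B_1,1)+\frac{p_0}{120}\Big\}.$$

Now $\mathcal R(\mathcal B_1,1)$ is of order $\bar N$, and $p_0\ge\min(p-1,\bar N\log n)$. Rate adaptivity therefore forces $p=O(\bar N)$, and exact adaptivity forces $p=o(\bar N)$. □

### 3.3. Application to channels of different regularities

Let us return to Remark 2 of Aminghafari et al. (2006), where each channel has its own regularity. Because $\hat Fv$ is linear in $v$, Theorem 2 gives more than the correct rate in each channel. The smoother channels automatically cancel part of the noise in the rougher ones.

**Proposition 3.** *Fix $p$, $\Sigma$, $r$, $q$, and balls $\mathcal B_i=\mathcal B^{\alpha_i}_{r,q}(L_i)$ with $\alpha_1>\dots>\alpha_p>1/r$. Let $\tau_i^2$ be the conditional variance of the noise in channel $i$ given the noise in channels $1,\dots,i-1$. Let $\hat F$ be the estimator of Theorem 2 with $\delta=1/\log n$. Then, for each $i$,*

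$$\sup\mathbb E\|(\hat F-F)e_i\|^2=(1+o(1))\,\mathcal R(\mathcal B_i,\tau_i),$$

*where the supremum is over all $F$ with $Fe_l\in\mathcal B_l$ for every $l$. No estimator has an asymptotically smaller maximal risk, even if it knows $\Sigma$ and the balls.*

**Proof.** Let $u\in\mathrm{span}(e_1,\dots,e_{i-1})$ be the vector of regression coefficients of the $i$th noise component on the previous ones. Put $v=e_i-u$, so that $\sigma_v=\tau_i$.

*Upper bound.* If $u\ne0$, then $Fu$ lies in a fixed ball of regularity $\alpha_{i-1}$. By Theorem 2, the risk in direction $u$ is $o(\mathcal R(\mathcal B_i,\tau_i))$.

Removing a number of coarse coefficients that tends to infinity makes $\|Fu\|_{\alpha_i,r,q}=o(\sqrt n)$, uniformly in $F$. For each fixed $\eta>0$ and large $n$, the last assertion of Theorem 2 thus applies to $Fv$ and the ball $(1+\eta)\mathcal B_i$. The term $\|\Delta v\|^2$ is negligible, as in the proof of Theorem 3. The risk in direction $v$ is therefore at most $((1+\eta)^2+o(1))\mathcal R(\mathcal B_i,\tau_i)$. Apply Minkowski's inequality to $e_i=v+u$, and let $\eta\to0$.

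*Lower bound.* Put $a=\Sigma v/\tau_i^2$. Then $a^Tv=1$, $a_i=1$, and $a_l=0$ for $l<i$. Take $F=fa^T$, where $f\in\mathcal B_i$ has its first $\lfloor\log n\rfloor$ coefficients equal to zero. For large $n$ we have $a_lf\in\mathcal B_l$ for all $l>i$, so $F$ is admissible.

Since $\Sigma^{-1}a$ is proportional to $v$, the statistic $Xv=f+\varepsilon v$ is sufficient for $f$. Its noise level is $\tau_i$. Fixing $\lfloor\log n\rfloor$ coefficients lowers the minimax risk by at most $\tau_i^2\log n$, which is negligible. □

The relevant noise levels are thus the Cholesky pivots of $\Sigma$, taken in order of decreasing regularity, rather than its eigenvalues. The estimator attains them without knowing $\Sigma$ or the order.

## 4. Conclusion

In model (1), one denoised signal can adapt to the regularity of every linear combination of its channels. The price is of order $p$ times the noise variance, plus a term from the finest details when the covariance is unknown. Over Besov balls with $1/r<\alpha\le\bar\alpha$, this price is asymptotically negligible exactly when $p=o(n^{1/(2\bar\alpha+1)})$.

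Three questions remain. First, our procedure maintains exponentially many scores and ends with a compactness argument, so it establishes what is attainable without being a practical algorithm. We do not know what can be achieved in polynomial time. Second, the best constant in front of $p$ is unknown. Third, the proofs use Gaussian noise that is white in time, and other noise models are not covered.
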